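# Log-Concave Value Distributions: A Sharp Threshold for Tractable Pessimism in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse decisions in Bayesian reinforcement learning depend on the lower tail of the posterior value distribution, which sampling reaches only at a cost inversely proportional to its probability. We study this tail for Dirichlet posteriors over Markov decision processes (MDPs) with arbitrary cycles. If every uncertain transition distribution puts weight at least one on a zero-value terminal state, the distribution function of the value is log-concave on the logarithmic scale. Tail probabilities of any size can then be approximated to relative error in randomized polynomial time. The weight one is a sharp threshold: for every smaller weight, even an exponential-factor approximation is NP-hard. The upper tail is hard even above the threshold. The same convexity solves a control problem. The robust MDP over the joint, non-rectangular likelihood region has a stationary optimal policy, computable to any precision in polynomial time. With terminal weight two, $n$ observations per state-action pair and bounded branching, this yields a policy that optimizes the exponential risk of the value distribution up to $O(\log n/n)$, uniformly in the risk level and the number of states.

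## 1 Introduction

A posterior over MDPs induces a distribution over the expected return of a policy. This *value distribution* describes what an agent does not know about its own performance. Luis et al. (2023a) proposed to learn it by quantile regression and to optimize functions of it, such as exponential risk and conditional value-at-risk (CVaR). Their analysis assumes an acyclic MDP. With cycles, they observe that the learned quantiles are most biased at the extremes, and their policy optimization has no optimality guarantee.

Yet the extremes are what a cautious agent needs. A safety requirement may concern a probability of $10^{-9}$. A union bound over all deterministic policies needs a level exponentially small in the number of states. Exponential risk under strong risk aversion is dominated by equally rare models. Both posterior sampling and evenly spaced quantiles cost at least order $1/\delta$ to reach level $\delta$. We ask when the tail can be computed, and optimized, in time polynomial in $\log(1/\delta)$.

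**Our contribution.** The answer depends on the Dirichlet weight $c$ that each uncertain state-action pair assigns to a zero-value terminal state.

1. For $c\ge1$, the value distribution function is log-concave in the logarithm of the value (Theorem 2). Its lower tail, quantiles, CVaR and exponential risk can be approximated in randomized polynomial time (Theorem 4). This holds for fixed policies and for the optimal value.
2. For every $c<1$, the lower tail is NP-hard to approximate, even in acyclic MDPs with one action. The upper tail is NP-hard even for $c\ge1$ (Theorem 5).
3. The robust MDP over a joint likelihood region has a saddle point in stationary policies and is solvable in polynomial time (Theorem 6). For $c\ge2$, its objective approximates the exponential risk at every risk level, with an explicit error bound (Theorem 7).

### 1.1 Related work

**Bayesian RL.** Dearden et al. (1999) approximate value distributions by sampling. Uncertainty Bellman equations propagate their variance in acyclic MDPs (O'Donoghue et al., 2018; Luis et al., 2023b). We know of no earlier relative-error algorithm for their tails. Tiapkin et al. (2022) use pseudo-counts on an extreme state for exploration. Perrault et al. (2024) bound the Laplace transform of a single Dirichlet mean by a Kullback–Leibler variational formula. Theorem 7 is a two-sided statement of that kind for a whole MDP.

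**Uncertainty-Aware Policy Optimization.** Percentile optimization is NP-hard for general posteriors (Delage and Mannor, 2010). A common surrogate applies a quantile inside each Bellman backup (Lobo et al., 2023; Song et al., 2026). The loss bound of Lobo et al. has order $n^{-1/2}$. Benyamine et al. (2026) study which epistemic risk measures admit dynamic programming. Our algorithms use convex programming instead.

**Robust MDPs.** Nilim and El Ghaoui (2005) and Wiesemann et al. (2013) start from joint likelihood regions and enlarge them to rectangular sets, which treat states separately. Wiesemann et al. show that general non-rectangular sets make even policy evaluation NP-hard. Existing remedies impose a factor structure (Goyal and Grand-Clément, 2023), or accept exponential time or an error that depends on the distance from rectangularity (Li et al., 2023). Grand-Clément and Petrik (2022) give convex formulations for regularized rectangular problems.

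**Convexity.** The log-convexity in Lemma 1 is classical (Kingman, 1961). Cubuktepe et al. (2017) use it, with substochastic transitions, to relax parameter synthesis to geometric programming. We combine it with the log-concavity of the posterior in the same coordinates. Polynomial-time integration of log-concave functions goes back to Dyer et al. (1991) and Applegate and Kannan (1991).

## 2 Background & Notation

### 2.1 Markov Decision Processes

An MDP has finite state and action sets $\mathcal S,\mathcal A$, known rewards $r(s,a)\in[0,1]$, a discount $\gamma\in[0,1)$ and a known initial distribution. There is an additional absorbing state $\bot$ with zero reward, which we call *failure*. Any terminal state of a task with nonnegative rewards can play this role.

A *row* is a pair $z=(s,a)$, with transition probabilities $p(\cdot\mid z)$ on $\mathcal S\cup\{\bot\}$. Let $v^\pi(p)$ be the expected discounted return of a policy $\pi$, let $v^*=\sup_\pi v^\pi$, and put $v_{\max}=1/(1-\gamma)$. Stationary policies may be randomized. If $v=v^*$, or $v=v^\pi$ with $\pi$ stationary, the Bellman equation gives

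$$v(p)-v(p')\le v_{\max}^2\max_z\sum_{s'\in\mathcal S}\big(p(s'\mid z)-p'(s'\mid z)\big)_+. \tag{1}$$

### 2.2 Bayesian RL

Each row is either known or uncertain. Under the posterior, the uncertain rows are independent, with $P(\cdot\mid z)\sim\mathrm{Dir}(\alpha_z)$. A zero weight means zero probability, and each uncertain row has a positive weight on some state of $\mathcal S$. Write

$$c_z=\alpha_z(\bot),\qquad n_z=\sum_{s'\in\mathcal S\cup\{\bot\}}\alpha_z(s').$$

**Assumption 1 (Failure Weight).** Every uncertain row has $c_z\ge1$.

Under the uniform Dirichlet prior, Assumption 1 holds for every dataset.

Let $V=v(P)$, where $v$ is $v^\pi$ or $v^*$. Its distribution and quantile functions are $F(x)=\mathbb P(V\le x)$ and $q(\delta)=\inf\{x:F(x)\ge\delta\}$. We consider CVaR, exponential risk and entropic value-at-risk (Ahmadi-Javid, 2012):

$$\mathrm{CVaR}_\delta=\frac1\delta\int_0^\delta q(u)\,du,\qquad \rho_\lambda=-\frac1\lambda\log\mathbb E e^{-\lambda V},\qquad \mathrm{EVaR}_\delta=\sup_{\lambda>0}\Big\{\rho_\lambda-\frac{\log(1/\delta)}\lambda\Big\}.$$

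Markov's inequality gives $\mathbb P(V<\mathrm{EVaR}_\delta)\le\delta$.

All inputs to algorithms are rational and written in binary. This includes $\gamma$, the weights and the risk parameters. Their total length is $L$.

## 3 The Shape of the Value Distribution

Index by $i=(z,s')$ the $d$ uncertain transitions with $s'\neq\bot$ and weight $\alpha_i>0$. We use the coordinates $y_i=\log p(s'\mid z)$. The failure probability of row $z$ is then the concave function

$$\sigma_z(y)=1-\sum_{i\in z}e^{y_i}.$$

**Lemma 1.** For every policy $\pi$, possibly history-dependent, $v^\pi$ is nondecreasing in $y$, and is log-convex or identically zero. In particular it is convex. The same holds for $v^*$.

*Proof.* Expand the value over the finite trajectories that avoid $\bot$. Each contributes $w\exp\langle N,y\rangle$, where $w\ge0$ does not depend on $y$ and $N_i$ counts the uses of transition $i$. By Hölder's inequality, sums of log-convex functions are log-convex. Suprema preserve both properties. ∎

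In the same coordinates, the posterior density is proportional to

$$\exp\Big(\sum_i\alpha_iy_i\Big)\prod_z\sigma_z(y)^{c_z-1}\qquad\text{on }\{y:\sigma_z(y)>0\ \forall z\}. \tag{2}$$

It is log-concave under Assumption 1, however small the other weights are.

**Theorem 2 (Log-Concavity).** Under Assumption 1, for all $x,x'>0$ and $\theta\in(0,1)$,

$$F(x^{1-\theta}x'^{\,\theta})\ge F(x)^{1-\theta}F(x')^{\theta}.$$

*Proof.* By Lemma 1, the set $\{(y,u):v(y)\le e^u\}$ is convex. Its indicator times (2) is therefore log-concave in $(y,u)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $u\mapsto F(e^u)$ is log-concave. ∎

The proof needs only a log-concave law for $y$. It therefore also covers dependent posteriors with that property, such as one Dirichlet vector shared by many states. For $c<1$ the theorem fails already with one row of weights $(1,c)$, where $F(x)=1-(1-x)^c$ after scaling.

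Taking $x=q(\delta)$ and $x'=v_{\max}$ shows that low quantiles are stable under changes of level.

**Corollary 3.** Under Assumption 1, $q(\delta)\le q(\delta^{1-\theta})\le q(\delta)+\theta v_{\max}$ for all $\delta,\theta\in(0,1)$.

Thus the quantiles at levels $2^{-(1+\varepsilon)^j}$, $j\ge0$, determine the lower half of the distribution within $\varepsilon v_{\max}$. Reaching a small level $\delta$ takes only $O(\varepsilon^{-1}\log\log(1/\delta))$ of them.

## 4 Computing the Tails of the Value Distribution

A lower tail event is a convex set under a log-concave measure, so its probability reduces to volumes of convex bodies. Let $v_0$ be the value when every uncertain row leads surely to $\bot$, so that $V\ge v_0$. The remaining theorems are proved in Appendix A.

**Theorem 4 (Polynomial-Time Lower Tail).** Suppose Assumption 1 holds, and let $v$ be $v^*$ or the value of a given stationary policy. There is a randomized algorithm, with running time $\mathrm{poly}(L,1/\varepsilon)$ and success probability at least $3/4$, that computes:

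1. $\log\mathbb E\big[e^{-\lambda V}\mathbf 1\{V\le x\}\big]$ within $\pm\varepsilon$, for any $\lambda\ge0$ and $x>v_0$;
2. $q(\delta)$ and $\mathrm{CVaR}_\delta$ within $\pm\varepsilon v_{\max}$, for any $\delta\in(0,1/2]$.

Part 1 gives $F(x)$ and $\mathbb Ee^{-\lambda V}$ to relative error. The time is polynomial in the *logarithms* of $1/\delta$, $\lambda$, the counts and the horizon. The next result shows that neither the constant in Assumption 1 nor the direction of the tail can be changed.

**Theorem 5 (Sharpness).** Consider acyclic MDPs with one action and $\gamma=1/2$.

1. For every rational $c\in(0,1)$ there is $\eta>0$ such that it is NP-hard to compute $\log F(x)$ within $\pm\eta|\mathcal S|$, and NP-hard to compute $q(\delta)$ within $\pm\eta$. This holds even when every $c_z$ equals $c$ and all other weights are integers bounded by a constant.
2. There is $\eta>0$ such that it is NP-hard to compute $\log\mathbb P(V\ge x)$ within $\pm\eta|\mathcal S|$, even under Assumption 1 with bounded integer weights.

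Hence, unless $\mathrm{NP}=\mathrm{RP}$, the posteriors with all $c_z\ge c$ admit a fully polynomial randomized approximation scheme for $F$ if and only if $c\ge1$.

For $c<1$, the density (2) has a mild, integrable singularity at $\sigma_z=0$. A tail event can force many rows to move together. Their singularities then multiply and behave like a binary variable, which is the source of the hardness.

## 5 Policy Optimization with the Lower Tail

Given nonnegative weights $\beta_z$ on the uncertain rows, with totals $|\beta_z|$, define

$$D_\beta(p)=\sum_z\sum_{s'\in\mathcal S\cup\{\bot\}}\beta_z(s')\log\frac{\beta_z(s')}{|\beta_z|\,p(s'\mid z)}.$$

Terms with zero weight are omitted, and $p$ ranges over all transition functions that agree with the known rows. When $\beta$ holds the observed counts, $\{D_\beta\le B\}$ is the joint likelihood-ratio region. All rows share one budget, so this region is not rectangular.

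**Theorem 6 (Saddle Point).** For all weights $\beta\ge0$, all $B>0$ and all $\lambda\in(0,\infty]$,

$$\max_\pi\ \min_{D_\beta(p)\le B}\Big\{v^\pi(p)+\frac{D_\beta(p)}\lambda\Big\}=\min_{D_\beta(p)\le B}\Big\{v^*(p)+\frac{D_\beta(p)}\lambda\Big\}.$$

The maximum over history-dependent policies is attained by a stationary policy. An $\varepsilon$-optimal stationary policy can be computed deterministically in time $\mathrm{poly}(L,\log(1/\varepsilon))$.

No failure weight is needed here. It is enough that the region allows transitions to $\bot$.

To connect this program with the posterior, move half a count from each successor to failure. That is, let $\alpha'_z(s')=(\alpha_z(s')-\frac12)_+$ for $s'\in\mathcal S$, and choose $\alpha'_z(\bot)$ so that the total remains $n_z$. Define

$$\Lambda_\lambda(\pi)=\min_p\Big\{v^\pi(p)+\frac{D_{\alpha'}(p)}\lambda\Big\},\qquad \Gamma_\delta(\pi)=\min\big\{v^\pi(p):D_{\alpha'}(p)\le\log(1/\delta)\big\},$$

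$$\Delta_z=2+\sum_{s'\in\mathcal S}\min\{\alpha_z(s'),\tfrac12\},\qquad \xi=\frac{3}{(1-\gamma)^2}\max_z\frac{\Delta_z(1+\log n_z)}{n_z}.$$

**Theorem 7 (Variational Bounds).** Suppose every $c_z\ge2$. For every stationary $\pi$, every $\lambda>0$ and every $\delta\in(0,1)$, the risk measures of $v^\pi(P)$ satisfy

$$\Lambda_\lambda(\pi)\le\rho_\lambda(\pi)\le\Lambda_\lambda(\pi)+\xi,\qquad \Gamma_\delta(\pi)\le\mathrm{EVaR}_\delta(\pi)\le\Gamma_\delta(\pi)+\xi .$$

In particular, $v^\pi(P)\ge\Gamma_\delta(\pi)$ with posterior probability at least $1-\delta$. The radius $\log(1/\delta)$ contains no dimension term and no union bound.

**Corollary 8.** Suppose every $c_z\ge2$. In time $\mathrm{poly}(L,\log(1/\varepsilon))$ one can compute a stationary policy whose exponential risk $\rho_\lambda$ is within $\xi+\varepsilon$ of the best among stationary policies. The same holds for $\mathrm{EVaR}_\delta$.

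*Proof.* Theorem 6 with $\beta=\alpha'$ maximizes $\Gamma_\delta$ when the penalty is zero. It also maximizes $\Lambda_\lambda$, because every minimizer in $\Lambda_\lambda$ has $D_{\alpha'}\le\lambda v_{\max}$. Apply Theorem 7. ∎

For comparison, consider an action whose value averages many independent rows, each a fair coin observed $n$ times. Row-wise pessimism charges it order $n^{-1/2}$, although its posterior spread vanishes as the number of rows grows. A safe alternative can turn this charge into a loss of the same order. Corollary 8 loses only $O(\log n/n)$.

## 6 Conclusions

One pseudo-count on failure separates tractable from NP-hard computation of the lower tail of the value distribution. Cycles play no part in this threshold. The underlying convexity also solves the robust MDP over a joint likelihood region, and through it optimizes exponential risk at every level of risk aversion.

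The results have three limits. The algorithms use general volume and ellipsoid methods, so they establish polynomial time but not practical speed. Corollary 8 covers exponential risk and EVaR, and we do not prove such a guarantee for optimizing quantiles or CVaR. Finally, $\xi$ grows with the number of successors that carry substantial weight.

## Appendix A. Theory Proofs

We use two standard algorithms. Consider a convex body given by convex inequalities that can be evaluated to $b$ bits in time $\mathrm{poly}(L,b)$. Suppose that its outer radius and the Lipschitz constants are at most $2^{\mathrm{poly}(L)}$, and that a known point satisfies the inequalities with margin $2^{-\mathrm{poly}(L)}$. We call such a body *well described*, counting the bits of $\varepsilon$ in $L$. It has a polynomial-time weak membership oracle, so:

- a convex function with the same evaluation and Lipschitz bounds can be minimized over it within $\eta$ in time $\mathrm{poly}(L,\log(1/\eta))$ (Grötschel et al., 1988, Section 4.3);
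- its volume can be estimated within a factor $1\pm\varepsilon$ in randomized time $\mathrm{poly}(L,1/\varepsilon)$ (Dyer et al., 1991).

Taking medians makes polynomially many estimates correct simultaneously.

### A.1 Proof of Theorem 4

Assume $\varepsilon\le1/4$. We obtain errors $O(\varepsilon)$, which suffices after rescaling. Put

$$f(y)=\lambda v(y)-\sum_i\alpha_iy_i-\sum_z(c_z-1)\log\sigma_z(y),\qquad K=\{y:\sigma_z(y)>0\ \forall z,\ v(y)\le x\}.$$

Both $f$ and $K$ are convex, and $f(y)\ge(\min_i\alpha_i)\|y\|_1$. It suffices to estimate $\log\int_Ke^{-f}$, since the normalizer of (2) is the case $\lambda=0$, $x=2v_{\max}$.

*Trimming.* Let $\eta=\varepsilon/(1+\sum_i\alpha_i)$ and $K'=\{y\in K:\sigma_z(y)\ge1-e^{-\eta}\ \forall z\}$. Translation by $-\eta\mathbf 1$ maps $K$ into $K'$ and raises $f$ by at most $\varepsilon$. Replacing $K$ by $K'$ therefore changes the integral by a factor at most $e^\varepsilon$. On the trimmed domain, $f$ and $v$ are $2^{\mathrm{poly}(L)}$-Lipschitz. They can be evaluated by rounding $e^{y_i}$ and solving a linear system or linear program.

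*An interior ball.* The number $x-v_0$ is a positive rational of polynomial length. By (1), there is $R=\mathrm{poly}(L)$ such that $\sigma_z\ge3/4$ and $v\le(x+v_0)/2$ on the unit ball around $y_0=-R\mathbf 1$. On this ball $f\le M$, for some $1\le M\le 2^{\mathrm{poly}(L)}$. Hence $K'\cap\{f\le2M\}$ is well described, and we can find $y_1\in K'$ with $f(y_1)\le\min_{K'}f+\varepsilon$.

*Slicing.* For $j\ge1$, let $t_j=f(y_1)+j\varepsilon$ and $K_j=K'\cap\{f\le t_j\}$. Rounding $f$ up to the next $t_j$ changes it by at most $2\varepsilon$. So the integral is within a factor $e^{2\varepsilon}$ of

$$(1-e^{-\varepsilon})\sum_{j\ge1}e^{-t_j}\,\mathrm{vol}(K_j).$$

Convexity gives $K_j-y_1\subseteq j(K_1-y_1)$, and hence $\mathrm{vol}(K_j)\le j^d\mathrm{vol}(K_1)$. The first $\mathrm{poly}(d,1/\varepsilon)$ terms thus carry all but an $\varepsilon$ fraction of the sum. Each of these $K_j$ is well described, with interior point $(1-\theta)y_1+\theta y_0$ for $\theta=\varepsilon/(2M)$. Estimating their volumes proves part 1.

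*Quantiles.* Estimate $\log F$ on the grid $v_0+j\varepsilon v_{\max}$, $1\le j\le\lceil1/\varepsilon\rceil$. Let $\hat x$ be the first grid point whose estimate is at least $\log\delta$. Then

$$q(\delta e^{-\varepsilon})\le\hat x\le q(\delta e^{\varepsilon})+\varepsilon v_{\max}.$$

Since $\delta\le1/2$, Corollary 3 gives $|\hat x-q(\delta)|=O(\varepsilon v_{\max})$. Finally, by monotonicity, the average of $q(j\delta/m)$ over $j=1,\dots,m$ is within $v_{\max}/m$ of $\mathrm{CVaR}_\delta$. ∎

### A.2 Proof of Theorem 5

There is $\kappa>0$ such that, for $N$-vertex graphs of maximum degree three, it is NP-hard to estimate the independence number within $\pm\kappa N$, and likewise the maximum cut (Berman and Karpinski, 1999).

**Part 1.** Let the graph have independence number $a$. We choose integer constants $k$ and then $m$ later, and put $\omega=m^{-1/2}$. The letter $C$ denotes constants depending only on $c$.

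*Construction.* Introduce variables $X_{i0},\dots,X_{ik}$ for each vertex $i$, and $X_{i\to j},X_{j\to i}$ for each edge. A *tie* is one of the pairs

$$(X_{i0},X_{il})\quad(1\le l\le k),\qquad(\tfrac23X_{i0},X_{i\to j}).$$

There are $J\in[kN,(k+3)N]$ ties. Write $(w_t,w'_t)$ for tie $t$, and put $\ell_t=w_t+w'_t$.

Each $X_{il}$ is the non-failure probability of its own row. Each pair $(X_{i\to j},X_{j\to i})$ forms one row with two non-failure successors. A variable that occurs in $g$ ties has weight $1+mg$. Each tie has a further row, whose non-failure probability $Y_t$ has weight $2m$. All failure weights equal $c$.

The process starts uniformly on the $X$-rows. Each variable leads to its own auxiliary state. That state moves to each tie containing the variable with known probability $1/(k+3)$ times the variable's coefficient in the tie, and otherwise fails. Tie $t$ leads with probability $Y_t$ to a state that pays 1 and terminates. There are no other rewards. Thus

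$$V=bW,\qquad W=\frac1J\sum_t\ell_tY_t,$$

where $b$ is known and bounded below by a positive constant. Also $|\mathcal S|=O(kN)$.

The density of $X$ is $A_0\,\chi\prod_t(w_tw'_t)^m$. Here $A_0$ is an explicit constant, and $\chi\ge1$ is the product of the failure probabilities of the $X$-rows, each raised to the power $c-1$. Let $B_m=\int_0^1y^{2m-1}(1-y)^{c-1}dy\le1/c$, and define

$$T(w,w')=\Big(\frac{4ww'}{(w+w')^2}\Big)^m\le e^{-m(w-w')^2/4},\qquad A(\tau)=A_0\Big(\frac{\Gamma(2m)}{4^mB_m}\Big(\frac{e\tau}{2m}\Big)^{2m}\Big)^J.$$

We claim that for large $m$ there is $\tau_0>0$, independent of the graph, such that for all $0<\tau\le\tau_0$,

$$C^{-kN}\omega^{5N}\le\frac{\mathbb P(W\le\tau)}{A(\tau)\,\omega^{kN-k(1-c)a}}\le C^{kN}\omega^{-6N}. \tag{3}$$

*Upper bound.* Put $\lambda=2m/\tau$. If $\ell\ge m^{-2}$, splitting at $Y_t=1/2$ gives, for small $\tau_0$,

$$\mathbb Ee^{-\lambda\ell Y_t}\le\frac{2\Gamma(2m)}{B_m(\lambda\ell)^{2m}}+e^{-\lambda\ell/2}\le\frac{3\Gamma(2m)}{B_m(\lambda\ell)^{2m}}.$$

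For every $\ell>0$ we also have $\mathbb Ee^{-\lambda\ell Y_t}\le2m\Gamma(2m)(\lambda\ell)^{-2m}$, because $Y_t$ stochastically dominates $\mathrm{Beta}(2m,1)$. Chernoff's bound now gives

$$\mathbb P(W\le\tau)\le A(\tau)\int\chi\prod_tT(w_t,w'_t)\Big(3+\frac{2m}c\mathbf 1\{\ell_t<m^{-2}\}\Big).$$

Fix all $X_{i0}$ and let $H=\{i:X_{i0}>7/8\}$. The integral over the other variables factorizes.

- Each $X_{il}$ with $l\ge1$ contributes at most $C\omega^c$ if $i\in H$, and at most $C\omega$ otherwise. To see this, use the Gaussian bound on $T$ and split at $1-\omega$ or at $15/16$, respectively. The indicator adds only $O(1/m)$.
- Each edge contributes at most $Cm^2$.
- An edge inside $H$ contributes at most $Cm^2e^{-m/576}$. Indeed, $\frac23(X_{i0}+X_{j0})>\frac76$ while $X_{i\to j}+X_{j\to i}\le1$, so one of its ties has $|w-w'|\ge1/12$.

If $H$ spans $g$ edges, then $|H|\le a+g$. Take $m$ so large that $\omega^{-k}e^{-m/576}\le1$. There are at most $3N/2$ edges, so multiplying these estimates and integrating over the $X_{i0}$ gives the upper bound in (3).

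*Lower bound.* Let $H$ be a maximum independent set. Put $I_i=[1-\omega,1]$ for $i\in H$ and $I_i=[\frac14-\omega,\frac14]$ otherwise. Let $\Omega$ be the box on which all $X_{il}\in I_i$ and $X_{i\to j}\in\frac23I_i$. It lies in the support, since $X_{i\to j}+X_{j\to i}\le5/6$. For large $m$, every tie on $\Omega$ has $\ell_t\ge1/4$ and $T\ge(1-16/m)^m\ge1/C$. Moreover,

$$\int_\Omega\chi\ge C^{-N}\omega^{kN-k(1-c)a+4N}.$$

Given $X\in\Omega$, the variables $u_t=\ell_tY_t$ have joint density at least $\prod_tu_t^{2m-1}/(B_m\ell_t^{2m})$ on $[0,1/4]^J$. By Stirling's formula,

$$\int_{u\ge0,\ \sum u_t\le\tau J}\prod_tu_t^{2m-1}du=\frac{\Gamma(2m)^J(\tau J)^{2mJ}}{(2mJ)!}\ge C^{-J}\omega\,\Gamma(2m)^J\Big(\frac{e\tau}{2m}\Big)^{2mJ}.$$

At least a fraction $2^{-J}$ of this integral comes from $\{\max_tu_t\le3\tau\}$. This is because $u/\sum_tu_t$ is distributed as a normalized vector of independent $\mathrm{Gamma}(2m)$ variables, each of which lies in $[m,3m]$ with probability at least $1/2$. Taking $\tau_0\le1/12$ and integrating over $\Omega$ proves (3).

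*Conclusion.* Fix $k\ge8/(\kappa(1-c))$. Then take $m$ large enough that also $\log(1/\omega)\ge\max\{2,k\log C\}$. By (3),

$$\Big|\frac{\log\mathbb P(W\le\tau)-\log A(\tau)}{\log(1/\omega)}+kN-k(1-c)a\Big|\le7N.$$

Knowing the numerator within $2N$ therefore determines $a$ within $\kappa N$. Now $\log A(\tau)$ equals $2mJ\log\tau$ plus a sum of $O(N)$ numbers from a fixed finite list. So an estimate of $\log\mathbb P(W\le\tau_0)$ within $N$ suffices, which proves the first claim.

For quantiles, take $\delta=2^{-C'N}$ with a large integer constant $C'$. By (3), the $\delta$-quantile $\tau_\delta$ of $W$ lies in a fixed interval $[\tau_1,\tau_0]$ with $\tau_1>0$. Since $W$ has no atoms, $\mathbb P(W\le\tau_\delta)=\delta$. A small enough constant error in $\tau_\delta$ determines $\log A(\tau_\delta)$ within $2N$, and hence $a$ within $\kappa N$.

**Part 2.** Give each vertex a row $(X_i^+,X_i^-,\text{failure})\sim\mathrm{Dir}(1,1,1)$. Give each edge the two loads $X_i^++X_j^-$ and $X_i^-+X_j^+$. Give each load $\ell_t$ a row with non-failure probability $Y_t\sim\mathrm{Beta}(1,m)$. Assumption 1 holds, and the layout of part 1 makes $V$ a known multiple of $W=\sum_t\ell_tY_t\le3N$.

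Let $\phi(\ell)=\max_{0\le y<1}\{\ell y+\log(1-y)\}$. This function is convex, nondecreasing and 1-Lipschitz. It vanishes on $[0,1]$, and $\phi(2)=1-\log2>0$. For $\ell\in[0,2]$ the maximizer is at most $1/2$, so for $m\ge4$,

$$e^{-4}e^{m\phi(\ell)}\le\mathbb Ee^{m\ell Y_t}\le e^2m\,e^{m\phi(\ell)}.$$

By convexity and monotonicity, $\sum_t\phi(\ell_t)$ is maximized with every $(X_i^+,X_i^-)\in\{(1,0),(0,1)\}$. At such a point a cut edge has loads $2$ and $0$, and an uncut edge has loads $1$ and $1$. The maximum is therefore $\phi(2)\,\mathrm{maxcut}$. With probability at least $m^{-2N}$, all coordinates are within $1/m$ of a given maximizer. Hence

$$\log\mathbb Ee^{mW}=m\,\phi(2)\,\mathrm{maxcut}+O(N\log m).$$

The left side is within $O(m+\log N)$ of the maximum of $mj+\log\mathbb P(W\ge j)$ over nonnegative integers $j$ below twice the number of edges. For a large constant $m$ and large $N$, estimates of these log-probabilities within $N$ thus give the maximum cut within $\kappa N$. ∎

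### A.3 Proof of Theorem 6

Moving mass from zero-weight successors to $\bot$ increases neither $D_\beta$ nor any value. We may therefore use logarithmic coordinates $y$ on the support of $\beta$. In these coordinates $D_\beta$ is convex, and $K=\{D_\beta\le B,\ \sigma_z\ge0\ \forall z\}$ is compact and convex. Put $g=D_\beta/\lambda$ and $\mathrm{OPT}=\min_K(v^*+g)$. No policy guarantees more than $\mathrm{OPT}$.

*Smoothing.* For $\tau>0$ and stationary $\pi$, let $f^\pi(y)$ be the value after adding $\tau$ times the entropy of $\pi(\cdot\mid s)$ to the reward at each $s\in\mathcal S$. These rewards are nonnegative, so $f^\pi$ is convex by the proof of Lemma 1. Also,

$$v^\pi\le f^\pi\le v^\pi+\tau v_{\max}\log|\mathcal A|.$$

The maximum $f=\max_\pi f^\pi$ is attained by the softmax policy $\pi_y$ of the equation

$$V_\tau(s)=\tau\log\sum_a\exp\frac{r(s,a)+\gamma\sum_{s'\in\mathcal S}p(s'\mid s,a)V_\tau(s')}\tau.$$

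Implicit differentiation gives $\nabla f(y)=\nabla f^{\pi}(y)$ for $\pi=\pi_y$. The coordinate $(z,s')$ of this gradient is $\gamma\,o(z)\,p(s'\mid z)V_\tau(s')$, where $o$ is the discounted occupancy of $\pi_y$. Each factor is bounded and Lipschitz in $y$. Hence $\nabla f$ is $M$-Lipschitz, with $M=\mathrm{poly}(|\mathcal S|,|\mathcal A|,v_{\max},1/\tau)$ for $\tau\le1$.

*Extracting a policy.* Let $\hat y$ minimize $f+g$ on $K$ within $\eta$. Put $\hat\pi=\pi_{\hat y}$ and let $R$ be the diameter of $K$. For $y\in K$ and $\theta\in(0,1]$, comparing $\hat y$ with $\hat y+\theta(y-\hat y)$ gives

$$\langle\nabla f(\hat y),y-\hat y\rangle+g(y)-g(\hat y)\ge-\eta/\theta-\theta MR^2/2.$$

The convex function $f^{\hat\pi}$ has the same value and gradient as $f$ at $\hat y$, and $f\ge v^*$. Therefore, for every $y\in K$,

$$v^{\hat\pi}(y)+g(y)\ge\mathrm{OPT}-\eta/\theta-\theta MR^2/2-\tau v_{\max}\log|\mathcal A|. \tag{4}$$

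Take $\eta=0$, let $\theta\to0$, and then let $\tau\to0$. Any limit point of the policies attains $\mathrm{OPT}$.

*Running time.* The constraint $D_\beta\le B$ bounds $\|y\|$ by $2^{\mathrm{poly}(L)}$. Shrinking the non-failure entries of $\beta_z/|\beta_z|$ by a factor $1-2^{-\mathrm{poly}(L)}$ gives a point $y_0$ with $D_\beta(y_0)\le B/2$ and all $\sigma_z(y_0)\ge2^{-\mathrm{poly}(L)}$.

Restrict $K$ to the points with $\sigma_z\ge\zeta\sigma_z(y_0)$ for all $z$. The restricted body contains $(1-\zeta)K+\zeta y_0$. By convexity, the restriction raises each inner minimum by at most $\zeta(v_{\max}+g(y_0))$, which is below $\varepsilon/2$ for some $\zeta=2^{-\mathrm{poly}(L)}$. The restricted body is well described, and (4) applies to it. Choose $\tau$, $\theta$ and $\eta$ in that order, each with polynomially many bits, so that the error in (4) is below $\varepsilon/4$. Finally, round $\hat\pi$ to polynomially many bits. ∎

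### A.4 Proof of Theorem 7

Write $v=v^\pi$. Let $Q$ attain $\Lambda_\lambda(\pi)$. We may take $Q$ to vanish outside the support of $\alpha'$, and it is positive on that support. Use logarithmic coordinates on this support, and set

$$t_i=\lambda\,\frac{\partial v}{\partial y_i}(Q)\ge0,\qquad t_z=\sum_{i\in z}t_i.$$

Within a row, drop the index $z$ from $n_z$ and write $Q_\bot,\alpha'_\bot$ for the failure entries. The first-order conditions are

$$\alpha'_i-t_i=\mu Q_i,\qquad\alpha'_\bot=\mu Q_\bot,\qquad\mu=n-t_z>0. \tag{5}$$

**Lower bound.** Monotonicity and convexity give $\lambda v(P)\ge\lambda v(Q)+\sum_it_i\log(P_i/Q_i)$. By the Dirichlet moment formula,

$$\mathbb Ee^{-\lambda v(P)}\le e^{-\lambda v(Q)}\prod_z\Big[\frac{\Gamma(n)}{\Gamma(\mu)}\prod_{i\in z}Q_i^{t_i}\frac{\Gamma(\alpha_i-t_i)}{\Gamma(\alpha_i)}\Big].$$

Put $H(x)=x\log x-x$. We use $(\log\Gamma)'(x)\le\log x$ for $x>0$ and $(\log\Gamma)'(x)\ge\log(x-\frac12)$ for $x>\frac12$. The logarithm of each bracket is then at most

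$$H(n)-H(\mu)+\sum_{i\in z}\big[t_i\log Q_i+H(\mu Q_i)-H(\alpha'_i)\big].$$

By (5), this equals $\sum_{i\in z\cup\{\bot\}}\alpha'_i\log(nQ_i/\alpha'_i)$. Summing over rows gives $-D_{\alpha'}(Q)$, so $\rho_\lambda\ge\Lambda_\lambda$.

**Upper bound.** Let $\beta$ be $\alpha$ with every failure weight reduced by two. We first show that, for every $p$ with $D_\beta(p)<\infty$,

$$\rho_\lambda\le v(p)+D_\beta(p)/\lambda. \tag{6}$$

Fix all rows except $z$, and let $Y=\sum_{s'\in\mathcal S}p(s'\mid z)V(s')$, where $V(s')$ is the value of $\pi$ from $s'$. Decomposing at the first use of $z$ gives $V(s')=u_{s'}+h_{s'}Y$. Here $u_{s'}\ge0$ and $h_{s'}\in[0,\gamma]$ do not depend on row $z$. Solving for $Y$ shows that

$$v=b_0+b_1\frac{u\cdot p_z}{1-h\cdot p_z},$$

where $b_0,b_1\ge0$ do not depend on row $z$ either.

Apply Lemma 9 below with $\lambda b_1u$ in place of $u$. If $c_z>2$, treat the excess failure weight as one more outcome with $u=h=0$. The lemma shows that averaging $e^{-\lambda v}$ over row $z$ gives at least its value at $p_z$ times $e^{-D_{\beta_z}(p_z)}$. Doing this for one row after another proves (6).

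Now choose $p$ row by row as

$$p=\frac w{n-2},\qquad w=nQ+\beta-\alpha'.$$

Put $m=n/\mu$. By (5), $1\le m\le n$ and $s:=nQ_\bot-\alpha'_\bot=\alpha'_\bot(m-1)\ge0$. So $w\ge0$, and its entries sum to $n-2$. The non-failure entries of $p$ exceed those of $Q$ by a total of at most $\min\{1,\Delta_z/(n-2)\}\le2\Delta_z/n$. By (1),

$$v(p)\le v(Q)+2v_{\max}^2\max_z\Delta_z/n_z. \tag{7}$$

Let $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. The row contributes $\sum\mathrm{kl}(\beta,w)$ to $D_\beta(p)$ and $\sum\mathrm{kl}(\alpha',nQ)$ to $D_{\alpha'}(Q)$. At each non-failure entry, the same nonnegative amount has been added to both arguments, which cannot increase $\mathrm{kl}$. At $\bot$ we have $\beta_\bot=\alpha'_\bot-\Delta_z$, so

$$\mathrm{kl}(\beta_\bot,\beta_\bot+s)\le s-\beta_\bot\log m=\mathrm{kl}(\alpha'_\bot,\alpha'_\bot+s)+\Delta_z\log m.$$

Moreover, $\log m\le(1-1/m)(1+\log m)\le t_z(1+\log n)/n$. A trajectory with $j$ transitions has degree at most $j$ in the expansion of Lemma 1, so $\sum_zt_z\le\lambda\sum_jj\gamma^j\le\lambda v_{\max}^2$. It follows that

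$$D_\beta(p)\le D_{\alpha'}(Q)+\lambda v_{\max}^2\max_z\Delta_z(1+\log n_z)/n_z.$$

Together with (6) and (7), this gives $\rho_\lambda\le\Lambda_\lambda+\xi$.

**EVaR.** The program defining $\Gamma_\delta(\pi)$ is convex in $y$ and strictly feasible. Lagrange duality gives $\Gamma_\delta=\sup_{\lambda>0}\{\Lambda_\lambda-\log(1/\delta)/\lambda\}$. Since $\xi$ does not depend on $\lambda$, the second pair of inequalities follows. ∎

### A.5 Supporting Lemma

**Lemma 9.** Let $a_1,\dots,a_k>0$ have sum $n$. Let $u_i\ge0$, $h_i\in[0,1)$ and $R(p)=u\cdot p/(1-h\cdot p)$. If $X$ consists of the first $k$ coordinates of a $\mathrm{Dir}(a_1,\dots,a_k,2)$ vector, then for every positive $p$ with $\sum_ip_i\le1$,

$$\mathbb Ee^{-R(X)}\ge e^{-R(p)}\prod_i(np_i/a_i)^{a_i}.$$

*Proof.* Consider the two functions of $\lambda\ge0$

$$-\log\mathbb Ee^{-\lambda R(X)}\qquad\text{and}\qquad\min_p\Big\{\lambda R(p)+\sum_ia_i\log\frac{a_i}{np_i}\Big\}.$$

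Both are Lipschitz and vanish at zero. The derivative of the first is the mean of $R$ under the law tilted by $e^{-\lambda R}$. The derivative of the second is, almost everywhere, the value of $R$ at a minimizer $p^*$. Absorb $\lambda$ into $u$, and call the tilted mean $U$ and the value at the minimizer $U^*$. It suffices to prove $U\le U^*$.

Write $\bar h=\mathbf 1-h$, and for $G\ge0$ define

$$\vartheta_i(G,U)=\frac{a_i}{G+h_iU+u_i}.$$

The optimality conditions for $p^*$ say that $\vartheta^*=p^*/(1-h\cdot p^*)$ equals $\vartheta(G^*,U^*)$ for some $G^*\ge0$, with

$$u\cdot\vartheta^*=U^*,\qquad\bar h\cdot\vartheta^*\le1,\qquad G^*(1-\bar h\cdot\vartheta^*)=0.$$

*Step 1: there is $G>0$ with $u\cdot\vartheta(G,U)\ge U$ and $\bar h\cdot\vartheta(G,U)\le1$.*

Substitute $\theta=X/(1-h\cdot X)$, so that $R(X)=u\cdot\theta$. The tilted density of $\theta$ is proportional to

$$(1+h\cdot\theta)^{-(n+2)}e^{-u\cdot\theta}(1-\bar h\cdot\theta)_+\prod_i\theta_i^{a_i-1}.$$

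This is the $\theta$-marginal of the probability law whose unnormalized density is the integrand of $W(1,1)$, where

$$W(b,l)=\iint_{t,\theta>0}t^{n+1}e^{-bt-t\,h\cdot\theta-u\cdot\theta}\,(l-\bar h\cdot\theta)_+\prod_i\theta_i^{a_i-1}\,d\theta\,dt.$$

Under that law, put $S=\mathbb Et$ and $G=\mathbb E(1-\bar h\cdot\theta)^{-1}$. Integration by parts along dilations of $\theta$ and of $t$ gives

$$n=\mathbb E[t\,h\cdot\theta]+U+G-1,\qquad n+2=S+\mathbb E[t\,h\cdot\theta].$$

Hence $S=U+G+1$.

The integrand of $W$, with its Jacobian, is jointly log-concave in the logarithms of $b,l,t,\theta$. By Prékopa's theorem, $\log W$ is concave in $(\log b,\log l)$. Its tangent plane at the origin gives

$$W(b,l)\le W(1,1)\,b^{-S}l^{G}.$$

Writing $\theta_i^{a_i}=a_i\int_0^{\theta_i}(\theta_i-x)^{a_i-1}dx$, we obtain

$$\mathbb E\theta_i=a_i\int_0^\infty e^{-u_ix}\frac{W(1+h_ix,1-\bar h_ix)}{W(1,1)}dx\le a_i\int_0^\infty\frac{e^{-(u_i+\bar h_iG)x}}{(1+h_ix)^{S}}dx\le\frac{a_i}{h_i(S-1)+u_i+\bar h_iG}.$$

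The last step follows by differentiating $(1+h_ix)^{1-S}e^{-(u_i+\bar h_iG)x}$. The right side equals $\vartheta_i(G,U)$, so $U\le u\cdot\vartheta(G,U)$.

Next, condition on $t$. Put $g=\mathbb E[(1-\bar h\cdot\theta)^{-1}\mid t]$ and $x_i=th_i+u_i$. The same argument in the single variable $l$ gives $\mathbb E[\theta_i\mid t]\le a_i/(x_i+\bar h_ig)$. The conditional dilation identity then yields

$$n+1-g=\sum_ix_i\,\mathbb E[\theta_i\mid t]\le n-g\sum_i\frac{a_i\bar h_i}{x_i+\bar h_ig}.$$

Divide by $g$, average over $t$, and apply Jensen's inequality to get

$$\sum_i\frac{a_i\bar h_i}{h_iS+u_i+\bar h_iG}\le1-\frac1G.$$

Each denominator equals $G+h_iU+u_i+h_i$, which is at most $(1+1/G)(G+h_iU+u_i)$. Thus $\bar h\cdot\vartheta(G,U)\le1-G^{-2}\le1$.

*Step 2: comparison.* Decrease $G$ until $\bar h\cdot\vartheta=1$ or $G=0$, where $\vartheta=\vartheta(G,U)$. Both inequalities of Step 1 persist, and now $G\,\bar h\cdot\vartheta=G$.

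Suppose $U>U^*$. If $G\ge G^*$, then $\vartheta\le\vartheta^*$ and so $U\le u\cdot\vartheta\le U^*$, a contradiction. Hence $G<G^*$, which forces $\bar h\cdot\vartheta^*=1$.

Put $T=G+U$ and $T^*=G^*+U^*$, so that $\vartheta_i=a_i/(h_iT+\bar h_iG+u_i)$. If $T\le T^*$, then $\vartheta>\vartheta^*$ coordinatewise, which contradicts $\bar h\cdot\vartheta\le1$. If $T>T^*$, then $T\vartheta\ge T^*\vartheta^*$, and

$$n=T\,h\cdot\vartheta+G\,\bar h\cdot\vartheta+u\cdot\vartheta\ \ge\ T\,h\cdot\vartheta+T\ >\ T^*h\cdot\vartheta^*+T^*=n.$$

This is again a contradiction, so $U\le U^*$. ∎
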